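\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\def\pf{\medbreak\noindent{\bf Proof:}\enspace}
\def\qed{\hfill$\Box$\medbreak}
\def\R{{\bf R}}
\def\E{{\bf E}\,}
\def\T{{\rm T}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}

\title{On the existence of a common quadratic Lyapunov function
for an interval polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each coefficient of a linear differential equation of order $n$
may vary by a fraction $\delta$ of its nominal value. We find the exact range
of $\delta$ for which some choice of nominal values admits a common quadratic
Lyapunov function. The threshold is $3/5$ in order two, $1/2$ in order three,
and asymptotic to $n^{-1/2}$, although stability under arbitrary switching
can be achieved for every $\delta<1$. We also show that deciding whether an
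interval polynomial has a common quadratic Lyapunov function is coNP-hard,
and that any analogue of Kharitonov's theorem needs $2^{n-O(\sqrt n)}$
vertices. The proofs use ellipsoids in the positive orthant and moment
problems for random signs.
\end{abstract}

\noindent{\bf Key words:} quadratic Lyapunov function; companion matrix;
interval polynomial; Kharitonov's theorem; moment problem.

\medskip
\noindent{\bf AMS Subject Classification:} 34D20, 93D09, 93D30, 68Q17

\section{Introduction and statement of results}
This paper determines how far the coefficients of the equation
\begin{equation}\label{ode}
a_n y^{(n)}+\dots+a_1y'+a_0y=0
\end{equation}
can vary before a common quadratic Lyapunov function (CQLF) becomes
impossible. We write $N=n+1$, $a=(a_0,\dots,a_n)\in(0,\infty)^N$ and
$\hat a=(a_0,\dots,a_{n-1})/a_n$. In terms of $x=(y,\dots,y^{(n-1)})$ the
equation reads $\dot x=A(a)x$. Here $A(a)=S-g\hat a^\T$ is the companion
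matrix, $S$ is the upper shift and $g$ is the last basis vector. A set
$\cal A$ of coefficient vectors {\it has a CQLF} if some positive definite
$P$ satisfies
\[
PA(a)+A(a)^\T P<0\qquad\mbox{for all }a\in{\cal A}.
\]

Two distinct companion matrices have a rank one difference. Shorten and
Narendra \cite{SN} proved that two stable ones have a CQLF exactly when their
product has no negative eigenvalue, and King and Nathanson \cite{KN} explained
this through the discrete moment problem. This settles the case where one
coefficient of (\ref{ode}) varies. We ask what happens when all of them vary
independently, so that $\cal A$ is a box, or {\it interval polynomial}. For
$c\in(0,\infty)^N$ and $0\le\delta<1$ let
\[
{\cal B}(c,\delta)=\{a:\ |a_k-c_k|\le\delta c_k,\ 0\le k\le n\}.
\]
One might expect that a sufficiently well damped nominal equation can
tolerate any $\delta$. In fact there is a limit which depends only on the
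order.

\begin{thm}\label{tol}
There is a vector $c$ for which ${\cal B}(c,\delta)$ has a CQLF if and only if
$\delta<\tau_N$, where
\begin{equation}\label{tau}
\frac1{\tau_N}=\frac1N\max_{0\le j\le N}\Big(N-2j+2\sqrt{(N-1)j(N-j)}\Big)
\end{equation}
and $j$ runs over integers. We have $\tau_N=N^{-1/2}(1+O(N^{-2}))$, and
$\tau_N=N^{-1/2}$ when $N$ is a square.
\end{thm}

In orders $2,3,4$ and $8$ the thresholds are $3/5$, $1/2$, $5/11$ and $1/3$.

Next consider a given box. Kharitonov's theorem \cite{Kh} decides the
stability of all its members from four vertices, and the Shorten-Narendra
Theorem handles each pair of vertices, so one may hope for a simple CQLF test.
The next result rules this out. A box is {\it monic} if $a_n=1$ throughout.
Its vertices are labeled by {\it patterns}, which select the upper or lower
endpoint for each of $a_0,\dots,a_{n-1}$.

\begin{thm}\label{hard}
{\rm (a)} Let $\cal T$ be a set of patterns such that every monic box of order
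$n$ has a CQLF as soon as its vertices with patterns in $\cal T$ have one.
Then $|{\cal T}|\ge2^{n-O(\sqrt n)}$.

{\rm (b)} Deciding whether a monic box with rational endpoints has a CQLF is
coNP-hard under polynomial-time many-one reductions.

Both statements remain true for boxes in which every polynomial
$\sum a_ks^k$ has only negative real zeros.
\end{thm}

The closest earlier work known to us is that of Zeheb, Mason, Solmaz and
Shorten \cite{ZMSS}. They gave algebraic conditions under which each pair of
companion matrices drawn from two interval families has a CQLF, which may
depend on the pair. Hardness results are known for general interval matrices
\cite{Ne} and matrix polytopes \cite{GO}. Ben-Tal and Nemirovski \cite{BN}
approximate the quadratic stability margin of a given interval matrix within
a factor $\pi/2$. In Theorem \ref{hard} all the data lie in one row of a
companion matrix, where the time-invariant problem is easy. A loss of
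$\sqrt n$ from the use of quadratic norms is familiar as a worst case
\cite{AS}, whereas the restriction in Theorem \ref{tol} applies to every
nominal equation.

Our approach was suggested by the dual picture in \cite{KN}. There the
obstruction to a CQLF is a signed Hankel matrix, made from the moments of a
discrete measure. When the atoms are widely separated, such a matrix can be
nearly diagonal after rescaling. The following theorem says that the
obstructions which survive in this limit are present at every scale. We write
$c\circ a$ for the entrywise product, and put $c_k(q)=q^{k(k+1)/2}$.

\begin{thm}\label{main}
For a nonempty compact set ${\cal A}\subset(0,\infty)^N$ the following are
equivalent.
\begin{itemize}
\item[\rm(a)] $c\circ{\cal A}$ has a CQLF for some $c\in(0,\infty)^N$.
\item[\rm(b)] The vectors $\hat a$, $a\in{\cal A}$, lie in an open ellipsoid
contained in $(0,\infty)^n$.
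\item[\rm(c)] Some quadratic form on $\R^N$ with zero diagonal is negative
definite on $a^\perp$ for every $a\in{\cal A}$.
\item[\rm(d)] $c(q)\circ{\cal A}$ has a CQLF for all sufficiently small $q>0$.
\end{itemize}
\end{thm}

Ellipsoids inside the stability region of a polynomial were studied in
\cite{HPAS}. In (b) that region is replaced by the orthant, so even the order
of the coefficients is forgotten. Any two points satisfy (b). Hence for each
$\delta<1$ and small $q$, every pair of vertices of ${\cal B}(c(q),\delta)$
passes the Shorten-Narendra test.

Finally we compare quadratic stability with stability itself. A {\it common
polynomial Lyapunov function} is a positive definite polynomial $V$ with
$\nabla V(x)\cdot A(a)x<0$ for all $x\ne0$ and all $a$ in the set.

\begin{thm}\label{poly}
Let $0<\delta<1$.

{\rm (a)} For every $n$ there is $c$ such that (\ref{ode}) is exponentially
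stable, uniformly over all measurable coefficients
$a(t)\in{\cal B}(c,\delta)$.

{\rm (b)} For every $c$, a common polynomial Lyapunov function for
${\cal B}(c,\delta)$ has degree at least $\delta^2(n-1)/30000$.
\end{thm}

We do not know whether the order of growth in (b) is sharp.

Section 2 proves Theorems \ref{main} and \ref{tol}. Section 3 proves Theorem
\ref{hard}, using a moment construction which is carried out in Appendix A.
Theorem \ref{poly} is proved in Appendix B. Throughout, $|\cdot|$ is the
Euclidean norm and $\one$ is the vector of ones.

\section{Reduction to forms with zero diagonal}
We begin with a quantitative version of the implication (c)$\Rightarrow$(d).

\begin{lemma}\label{lift}
Let $G(\eta)=2\sum_{j<k}G_{jk}\eta_j\eta_k$ with $|G_{jk}|\le\gamma$. Suppose
that for every $a\in{\cal A}$ we have $G(\eta)\le-\beta|\eta|^2$ on $a^\perp$,
and $a_j/a_k\le\kappa$ for all $j,k$. If $0<q<\beta/(2n\gamma)$ and
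$q\le1/(4\kappa^2)$, then $c(q)\circ{\cal A}$ has a CQLF.
\end{lemma}

\pf
Let $y$ solve (\ref{ode}) with coefficients $b=c(q)\circ a$, and put
$\eta_k=c_k(q)y^{(k)}$. Then $\eta\in a^\perp$ and
$\dot\eta_{k-1}=q^{-k}\eta_k$. The expression
\[
V=\sum_{k=1}^nq^k\Big(G_{k-1,k}\,\eta_{k-1}^2
+2\sum_{j<k-1}G_{jk}\,\eta_j\eta_{k-1}\Big)
\]
is a quadratic form in the state $x$ which does not depend on $a$, and
\[
\dot V=G(\eta)+2\sum_{j<k-1}q^{k-j-1}G_{jk}\,\eta_{j+1}\eta_{k-1}
\le(-\beta+2n\gamma q)|\eta|^2 .
\]
Also $b_k^2\ge4b_{k-1}b_{k+1}$ for $0<k<n$. A polynomial whose positive
coefficients satisfy these inequalities has only negative real zeros
\cite{Hu}. So $A(b)$ is stable, and $V$ is positive definite by Lyapunov's
theorem.\qed

\noindent{\bf Proof of Theorem \ref{main}:}
Lemma \ref{lift} and compactness give (c)$\Rightarrow$(d), and
(d)$\Rightarrow$(a) is trivial.

For (a)$\Rightarrow$(b) we may take $c=\one$, since positive diagonal maps
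preserve both ellipsoids and the orthant. Let $P$ define the CQLF, put
$p=Pg\ne0$, and let $\cal E$ be the set of $h\in\R^n$ for which
\[
-(PS+S^\T P)+ph^\T+hp^\T>0 .
\]
This set contains every $\hat a$. If $h\in{\cal E}$ then $S-gh^\T$ is stable,
so $h$ has positive entries. A congruence taking $p$ to the first basis vector
turns the displayed matrix into
$\left(\begin{smallmatrix}t&v^\T\\v&W\end{smallmatrix}\right)$, where $(t,v)$
is an invertible affine function of $h$ and $W$ is constant. As $\cal E$ is
nonempty, $W>0$ and ${\cal E}=\{t>v^\T W^{-1}v\}$. This is the increasing
union of the open ellipsoids $\{t>v^\T W^{-1}v+\theta t^2\}$ as
$\theta\downarrow0$. By compactness one of them contains every $\hat a$.

For (b)$\Rightarrow$(c) write the ellipsoid as $\{h+Rv:|v|<1\}$ with $R$
invertible, and consider the form
\[
(z+h\cdot x)^2-|R^\T x|^2,\qquad (x,z)\in\R^n\times\R .
\]
If $\hat a=h+Rv$ and $0\ne(x,z)\in a^\perp$, then $x\ne0$ and
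$z+h\cdot x=-v\cdot R^\T x$, so the form is negative. Since the ellipsoid lies
in the orthant, $h_k$ is at least the length of the $k$th row of $R$. Thus the
diagonal coefficients of the form are non-negative, and deleting them can only
lower it.\qed

The positivity behind this argument is related to the entrywise positivity of
Lyapunov solutions for companion matrices, recently studied in \cite{WCC}.

We will use the following consequence of (a)$\Rightarrow$(c).
\begin{itemize}
\item[$(*)$] Suppose that a random vector $\eta$ takes finitely many values,
each nonzero and orthogonal to some $a\in{\cal A}$, and that
$\E\eta_j\eta_k=0$ for $j\ne k$. Then no set $c\circ{\cal A}$ has a CQLF.
\end{itemize}
Indeed, the form in (c) would be negative at $\eta$ and have mean zero.

\medskip
\noindent{\bf Proof of Theorem \ref{tol}:}
Take ${\cal A}={\cal B}(\one,\delta)$. Let $\eps\in\{\pm1\}^N$ have $j$
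negative entries. Its component orthogonal to $\one$ has squared length
$4j(N-j)/N$, and therefore
\begin{equation}\label{max}
\max\{\eps\cdot\eta:\ \one\cdot\eta=1,\ |\eta|\le1\}
=\frac{N-2j+2\sqrt{(N-1)j(N-j)}}N .
\end{equation}
The maximum is attained at a vector with $|\eta|=1$.

Suppose that $\delta<\tau_N$, and consider the form with zero diagonal
\begin{equation}\label{G0}
G_0(\eta)=(\one\cdot\eta)^2-|\eta|^2 .
\end{equation}
If $\eta\ne0$ and $G_0(\eta)\ge0$, scale $\eta$ so that $\one\cdot\eta=1$.
Then $\|\eta\|_1\le1/\tau_N$ by (\ref{max}), and so
$a\cdot\eta\ge1-\delta/\tau_N>0$ for all $a\in{\cal A}$. Hence $G_0$
satisfies condition (c) of Theorem \ref{main}.

Suppose that $\delta\ge\tau_N$. Choose $\eps$ and $\eta$ with
$\one\cdot\eta=|\eta|=1$ and $\eps\cdot\eta=1/\tau_N$. Then $\eta$ is
orthogonal to $\one-\tau_N\eps\in{\cal A}$. After a uniformly random
permutation of the coordinates, each off-diagonal second moment of $\eta$
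equals $G_0(\eta)/(N(N-1))=0$. So $(*)$ applies.

Finally put $\cos\phi_j=1-2j/N$ and $\cos\phi=N^{-1/2}$. The right side of
(\ref{max}) is $\sqrt N\cos(\phi_j-\phi)$. We have
$\min_j|\phi_j-\phi|=O(1/N)$, and the minimum is zero when $N$ is a
square.\qed

If the leading coefficient is held fixed and $n\ge2$, the threshold lies
between $\tau_{n+1}$ and $\tau_n$. The lower bound is immediate, and the upper
bound follows by using $(*)$ with $\eta_n=0$.

\section{Proof of Theorem \ref{hard}}
\subsection{Tolerance vectors of unit length}
Let $u=(u_0,\dots,u_{n-1})$ be a rational unit vector with all $|u_k|<1$, and
let $d$ be a common denominator of its entries. Define
\[
{\cal A}_u=\{a:\ |a_k-1|\le|u_k|\ (k<n),\ a_n=1\},\qquad
q=\frac1{32N^3d^4}.
\]
Let ${\cal B}_u$ be the monic box obtained by dividing $c(q)\circ{\cal A}_u$
by $c_n(q)$. It can be computed from $u$ and $d$ in polynomial time. On
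${\cal A}_u$ we have $a_j/a_k\le2d$, so all members of ${\cal B}_u$ have only
negative real zeros, as in Lemma \ref{lift}. The vertices of ${\cal B}_u$
correspond to the vectors
\[
a(\eps)=(\one-u\circ\eps,\,1),\qquad\eps\in\{\pm1\}^n .
\]
Call $\eps$ a {\it solution} if $u\cdot\eps=1$. Call $u$ {\it isotropic} if
there is a random solution with $\E\eps\eps^\T=I$.

\begin{lemma}\label{unit}
{\rm (i)} If $u$ is isotropic, then ${\cal B}_u$ has no CQLF.

{\rm (ii)} Let $J$ be a set of $B\ge2$ indices at which $u_k\ne0$, and put
$X(\eps)=\sum_{k\in J}\eps_k$. Let ${\cal V}\subset\{\pm1\}^n$, and suppose
that $X=0$ for every solution in $\cal V$. Then the vertices of ${\cal B}_u$
with $\eps\in{\cal V}$ have a CQLF.
\end{lemma}

\pf
For (i), the vector $\eta=(u\circ\eps,0)$ satisfies
$a(\eps)\cdot\eta=u\cdot\eps-|u|^2=0$, and $(*)$ applies.

For (ii) let
\[
G_1(\eta)=\Big(\sum_{k\in J}\frac{\eta_k}{u_k}\Big)^2
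-\sum_{k\in J}\frac{\eta_k^2}{u_k^2},\qquad
\Lambda=Nd^2,\qquad\beta=\frac1{8\Lambda^2},
\]
and $G=G_0+\beta G_1$ with $G_0$ as in (\ref{G0}). The matrix of $G_1$ has
norm at most $\Lambda$. The matrix of $G$ has zero diagonal and entries
bounded by $2$. We claim that $G(\eta)\le-\beta|\eta|^2$ on $a^\perp$ whenever
$a=a(\eps)$ and $\eps\in{\cal V}$. Lemma \ref{lift} then gives the result.

Put $s=u\cdot\eps$, so that $\one\cdot a=N-s$ and $|a|^2=N-2s+1\le4N$. Let $w$
be the orthogonal projection of $\one$ onto $a^\perp$. On this hyperplane
\[
G_0(\eta)=(w\cdot\eta)^2-|\eta|^2,\qquad |w|^2=1-\frac{(s-1)^2}{|a|^2}.
\]
If $s\ne1$ then $|s-1|\ge1/d$, and
\[
G(\eta)\le\Big(-\frac1{4\Lambda}+\frac1{8\Lambda}\Big)|\eta|^2
\le-\beta|\eta|^2 .
\]
If $s=1$ then $w=(u\circ\eps,0)$ is a unit vector and $G_1(w)=X^2-B=-B$.
Writing $\eta=\lambda w+\zeta$ with $\zeta\perp w$, we get
$G_0(\eta)=-|\zeta|^2$ and
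\[
G_1(\eta)\le-B\lambda^2+2\Lambda|\lambda||\zeta|+\Lambda|\zeta|^2
\le-\lambda^2+2\Lambda^2|\zeta|^2 .
\]
Hence $G(\eta)\le-\beta\lambda^2-\frac34|\zeta|^2\le-\beta|\eta|^2$.\qed

To check isotropy we will split the coordinates into groups, prescribe the
joint law of the group sums, and choose $\eps$ uniformly given these sums. By
symmetry, $\E\eps\eps^\T=I$ holds exactly when the second moment matrix of the
group sums is diagonal, with the group sizes on the diagonal.

\subsection{Vertices that cannot be omitted}
We prove part (a), for $n\ge16$. Let $\ell$ be the largest multiple of $4$
with $\ell^2\le n$. Our vectors $u$ will vanish outside the first $\ell^2$
coordinates, so we discard the other coordinates from all sign vectors and
patterns. This does not increase $|{\cal T}|$.

Put $B=\ell^2-\ell-2$, so that $B\equiv2\pmod4$. Take three groups of sizes
$B_1=B/2-1$, $B_2=B/2+1$ and $B_3=\ell+2$, all of them even. Let $v$ equal
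$1,-1,1$ on these groups. Let $J$ be the union of the first two groups and let
$e$ be its indicator vector. Since $e\cdot v=-2$, the vector
\[
u=\frac1\ell\Big(v+\frac4Be\Big)
\]
has unit length. Its entries have the same signs as those of $v$.

A solution satisfies $v\cdot\eps+4X/B=\ell$. The numbers $v\cdot\eps$, $\ell$
and $X$ are even and $B/2$ is odd, so $X\in\{0,\pm B\}$. If $X=\sigma B$ with
$\sigma=\pm1$, then $\eps=\sigma$ on $J$ and the third group has sum
$\ell-2\sigma$. Thus there are only $1+\binom{\ell+2}2\le\ell^2$ solutions
with $X\ne0$.

Give the three group sums the following law:
\[
\begin{array}{c|c}
\mbox{group sums}&\mbox{probability}\\ \hline
(-B_1,\,-B_2,\,\ell+2)&(\ell-2)/(2\ell B)\\
(B_1,\,B_2,\,\ell-2)&(\ell+2)/(2\ell B)\\
(0,\,0,\,\ell)&(\ell+2)/(\ell(\ell+1))\\
(\ell/2,\,-\ell/2,\,0)&4B_1B_2/(\ell^2B)
\end{array}
\]
Each row describes solutions. Using $B=(\ell-2)(\ell+1)$ one checks that the
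probabilities add to one and that the second moment matrix is
${\rm diag}(B_1,B_2,B_3)$. So $u$ is isotropic, and ${\cal B}_u$ has no CQLF.

By Lemma \ref{unit}(ii), $\cal T$ must contain the pattern of a solution with
$X\ne0$. If lower endpoints are coded by $+1$, this pattern is $v\circ\eps$,
and its entries add to $\ell\pm4$. The same conclusion holds after any
permutation of the $\ell^2$ coordinates. A random permutation sends a pattern
to a uniformly random pattern with the same sum, so the union bound gives
\[
|{\cal T}|\ge\frac1{\ell^2}\binom{\ell^2}{(\ell^2-\ell-4)/2}
=2^{\ell^2-O(\log\ell)} .
\]
Since $\ell^2\ge n-8\sqrt n$, this proves (a).

\subsection{Completion of the proof}
For part (b) we arrange that solutions with $X\ne0$ encode the NP-complete
problem {\sc Partition} \cite{Ka}. An instance consists of positive integers
$w_1,\dots,w_m$, and asks whether $w\cdot x=0$ for some $x\in\{\pm1\}^m$.

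Let $M=3^r$ be the least power of $3$ exceeding $\sum w_i$, and put
\[
p=2r+4,\qquad\ell=20(m+p),\qquad K=\ell^2/4 .
\]
We define an integer vector $v$. It has $m$ {\it single} coordinates with
values $w_1,\dots,w_m$, and is constant on each of the following $p$ groups.
\begin{itemize}
\item For $0\le i<r$ there are two groups with values $3^i$ and $-3^i$, each
of size $K+d_i$. The digits $d_i\in\{0,\dots,8\}$ are chosen so that
$|w|^2+2\sum_{i<r}(K+d_i)9^i$ is divisible by $M^2=9^r$.
\item There are groups with values $M$ and $-M$, of sizes $K$ and $K+1$.
\item There is a group with value $0$. Let $J$ be the union of the groups
listed so far, $e$ its indicator vector and $B=|J|$. The size of the zero
group is chosen in $\{K,\dots,K+5\}$ so that $B\equiv2\pmod6$.
\item There is a {\it last} group with value $M$, whose size $L$ is chosen so
that $|v|=\ell M$.
\end{itemize}
The last choice is possible with $L\ge K$. Indeed the squares of the other
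entries add to $hM^2$, where $h$ is an integer and
$h\le2K+2+(K+8)/4\le3K$, and we take $L=4K-h$. The total number of coordinates
is $n=O((m+r)^3)$.

Since $e\cdot v=-M$, the vector
\begin{equation}\label{u}
u=\frac1{\ell M}\Big(v+\frac{2M}Be\Big)
\end{equation}
has unit length, with common denominator $d=\ell MB$. As $2M/B$ is not an
integer, all its entries are nonzero, and hence all are less than $1$ in
absolute value. A solution satisfies
\begin{equation}\label{sol}
v\cdot\eps+2MX/B=\ell M .
\end{equation}
Every sign vector has
\begin{equation}\label{parity}
v\cdot\eps\equiv|v|^2\equiv\ell M\pmod2 .
\end{equation}
So $B$ divides $MX$, and since $B$ is prime to $M$ we get $X\in\{0,\pm B\}$.
Suppose that $X=\sigma B$ with $\sigma=\pm1$. Let $x$ denote the single
coordinates of $\eps$, and $y$ the sum over the last group. Then (\ref{sol})
becomes
\[
w\cdot x=(\ell-\sigma-y)M .
\]
Because $|w\cdot x|<M$, this means that $w\cdot x=0$ and $y=\ell-\sigma$.

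If the instance has no partition, every solution therefore has $X=0$. By Lemma
\ref{unit}(ii) the vertices of ${\cal B}_u$ have a CQLF, and by convexity so
does the whole box. For the other direction we need the following fact, which
is proved in Appendix A.

\begin{lemma}\label{iso}
If $w\cdot x^*=0$ for some $x^*\in\{\pm1\}^m$, then the vector (\ref{u}) is
isotropic.
\end{lemma}

Together with Lemma \ref{unit}(i), this shows that ${\cal B}_u$ has a CQLF if
and only if the instance has no partition. The construction takes polynomial
time, so Theorem \ref{hard} is proved.

\appendix
\section{Proof of Lemma \ref{iso}}
Let $U$ be the space of vectors which are constant on each of the $p$ groups.
It contains $e$, $v$ and $u$. In orthonormal coordinates, the projection of a
sign vector onto $U$ is
\[
z=\big(x,\ (y_g/\sqrt{B_g})_g\big),
\]
where $y_g$ is the sum over group $g$ and $B_g\ge K$ is the size of that
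group. Such projections will be called {\it admissible}. They are
characterized by
\[
x\in\{\pm1\}^m,\qquad y_g\in B_g+2{\bf Z},\qquad|y_g|\le B_g .
\]
We must find a random admissible $z$ with $u\cdot z=1$ and $\E zz^\T=I$. With
probability $1/B$ it will be a vector $z^*$ with $X=\pm B$, and otherwise a
vector $z'$ with $X=0$.

\medskip
\noindent{\it The vector $z^*$.}
Let $\sigma,\sigma'$ be independent signs with $\E\sigma=1/\ell$ and
$\E\sigma'=0$. Take $x=\sigma'x^*$, take $\eps=\sigma$ on $J$, and let the
last group have sum $\ell-\sigma$. This sum has the correct parity by
(\ref{parity}), and it is at most $L$. The resulting vector $z^*$ is
admissible and has $u\cdot z^*=1$. We can write $z^*=\sigma e+f$, where
\[
f\perp e,\qquad\E\sigma f=0,\qquad|f|^2\le m+(\ell+1)^2/K\le m+5 .
\]
The second moment matrix required of $z'$ is therefore
\[
\Sigma=\frac{BI-\E z^*z^{*\T}}{B-1}=\frac{BI-ee^\T-\E ff^\T}{B-1}.
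\]
It satisfies $\Sigma e=0$, $u^\T\Sigma u=1$ and $0\le\Sigma\le2I$. Put
\[
\mu=\Sigma u,\qquad C=\Sigma-\mu\mu^\T,\qquad Y=\{e,u\}^\perp\subset U .
\]
Then $Ce=Cu=0$, and $\mu+Y$ is the affine space
$\{e\cdot z=0,\ u\cdot z=1\}$. It suffices to construct an admissible $z'$ in
this space with mean $\mu$ and covariance $C$.

Let $\theta=(m+5)/(B-1)$, so that $\theta\le2/\ell$. A unit vector $\xi\in Y$
has $\xi^\T\Sigma\xi\ge1-\theta$ and $|\xi\cdot\mu|\le\theta$. Hence
\begin{equation}\label{C}
\tfrac12P_Y\le C\le2P_Y,
\end{equation}
where $P_Y$ is the orthogonal projection onto $Y$.

\medskip
\noindent{\it The single coordinates.}
Let $\Pi z=x$. We have $\Pi\Sigma\Pi^\T=(BI-x^*x^{*\T})/(B-1)$, which has unit
diagonal. For a single coordinate $i$ we have
$|\mu_i|\le2u_i+\theta\le4/\ell$. Consequently the function
\[
1+\sum_i\mu_ix_i+\sum_{i<j}\Sigma_{ij}x_ix_j
\]
is positive on $\{\pm1\}^m$. Draw $x$ with this density relative to the
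uniform law. Then $x$ has mean $\Pi\mu$ and covariance $C_x=\Pi C\Pi^\T$, and
the same bounds give $C_x\ge\frac12I$. Define
\[
z^1=\mu+C\Pi^\T C_x^{-1}(x-\Pi\mu).
\]
This vector lies in $\mu+Y$ and satisfies $\Pi z^1=x$ and
$|z^1|\le2+8\sqrt m$. Its mean is $\mu$ and its covariance is $C-C'$, where
$C'=C-C\Pi^\T C_x^{-1}\Pi C$.

The Schur complement $C'$ is the largest positive semidefinite matrix below
$C$ with range in $\ker\Pi$. So, with $W=Y\cap\ker\Pi$, (\ref{C}) gives
\[
\tfrac12P_W\le C'\le2P_W .
\]

\medskip
\noindent{\it Rounding the group sums.}
The space $W$ has dimension $p-2$. Let $[t]$ denote a unit increment of the
sum of the group in $J$ with value $t$, and define $[{\rm last}]$ likewise.
The vectors
\begin{gather*}
2\big([3^{i+1}]-3[3^i]+2[0]\big)\quad(0\le i<r),\\
2\big([3^i]+[-3^i]-2[0]\big)\quad(0\le i\le r),\qquad
2\big([{\rm last}]-[M]+[0]\big)
\end{gather*}
are linearly independent and orthogonal to $e$ and $v$. They form a basis
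$b_1,\dots,b_{p-2}$ of $W$ with $|b_i|\le16/\ell$. It follows that
\[
C''=C'-\tfrac14\sum_ib_ib_i^\T\ge0 .
\]
Attaching independent fair signs to the scaled eigenvectors of $C''$ gives a
random vector $\zeta\in W$, independent of $x$, with mean zero, covariance
$C''$ and $|\zeta|^2={\rm Tr}\,C''\le2p$.

For each $x$ there is $z^0(x)\in\mu+Y$ with $\Pi z^0(x)=x$ and all
$y_g\in B_g+2{\bf Z}$, possibly violating the bounds on $|y_g|$. To find it,
start from $y_g=B_g$. By (\ref{parity}), an even change in the group with
value $1$ makes $v\cdot z=\ell M$. Since $B$ is even, an even change in the
group with value $0$ then makes $e\cdot z=0$. We can now write
\[
z^1+\zeta=z^0(x)+\sum_it_ib_i
\]
with real $t_i$.

A real number $t=j+s$, with $j\in{\bf Z}$ and $|s|\le\frac12$, can be rounded
to $j-1$, $j$ or $j+1$ with the quadratic B-spline weights
\[
\tfrac12(\tfrac12-s)^2,\qquad\tfrac34-s^2,\qquad\tfrac12(\tfrac12+s)^2
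\]
as probabilities. The error has mean zero, variance exactly $\frac14$, and
size at most $\frac32$. Round the $t_i$ in this way, independently given
$(x,\zeta)$, and call the resulting vector $z'$. It lies in $\mu+Y$, and has
mean $\mu$ and covariance
\[
(C-C')+C''+\tfrac14\sum_ib_ib_i^\T=C .
\]
Its single coordinates are signs and its group sums are integers of the right
parity. Finally
\[
|z'|\le2+8\sqrt m+\sqrt{2p}+24p/\ell\le\ell/2=\sqrt K,
\]
so $|y_g|\le\sqrt{KB_g}\le B_g$. Thus $z'$ is admissible.\qed

\section{Proof of Theorem \ref{poly}}
\noindent{\it Part (a).}
We separate time scales, as is usual in singular perturbation theory
\cite{KKO}. By induction on $n$ we construct $c_0,\dots,c_n$, a number
$\lambda>0$, and a Lipschitz function $W$ on $\R^n$ which is positively
homogeneous of degree one and positive away from the origin, such that
$\dot W\le-\lambda W$ for all $a\in{\cal B}(c,\delta)$. Here a dot denotes the
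upper directional derivative along $A(a)x$. This implies the assertion. For
$n=1$ take $W=|x|$.

Given these data in order $n$, write the state in order $n+1$ as $(x,z)$ with
$z=y^{(n)}$. Let $\rho(x,z)$ be the distance from $z$ to the interval
\[
I(x)=\{-\hat a\cdot x:\ a\in{\cal B}((c_0,\dots,c_n),\delta)\},
\]
whose endpoints are Lipschitz and positively homogeneous in $x$. The vector
$\dot x$ is within distance $\rho$ of a velocity allowed in order $n$. Also
$\dot z=-(a_n/a_{n+1})(z-j)$ for some $j\in I(x)$. Therefore
\[
\dot W\le-\lambda W+C\rho,\qquad
\dot\rho\le-\frac{(1-\delta)c_n}{(1+\delta)c_{n+1}}\,\rho+C(W+\rho),
\]
where $C$ does not depend on $c_{n+1}$. For small $c_{n+1}$ the function
$W+\lambda\rho/(2C)$ has the required properties, with rate $\lambda/2$.

\medskip
\noindent{\it Part (b).}
Let $V$ have degree $D\ge2$, and assume that $\nu=n-1\ge1$. We construct a
stationary Gaussian signal which, at a given instant, very probably satisfies
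one of the equations in the box. The covariance of its derivatives is a signed
Hankel moment matrix of the kind used in \cite{KN}.

Every member of the box is stable. A stable polynomial satisfies
$a_ka_{k+1}\ge a_{k-1}a_{k+2}$, because its Hurwitz matrix is totally
non-negative \cite{As}. Applying this at a suitable vertex shows that the
numbers $\omega_j=(c_{j-1}/c_{j+1})^{1/2}$, $1\le j\le\nu$, satisfy
\[
\omega_{j+1}/\omega_j\ge(1+\delta)/(1-\delta)\ge e^{2\delta}.
\]
Put $t_{kj}=c_k\omega_j^k/m_j$, where $m_j$ is chosen so that
$\max(t_{j-1,j},t_{jj})=1$. Then $t_{k+1,j}/t_{k-1,j}=(\omega_j/\omega_k)^2$.
So for fixed $j$ the even and odd subsequences of $t_{kj}$ are unimodal with
maximum at most $1$, and $t_{kj}\le\exp(-\delta(|k-j|-1)^2)$ for $k\ne j$. An
alternating sum of a non-negative unimodal sequence is bounded in absolute
value by its largest term. Hence
\begin{equation}\label{t}
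\Big|\sum_ki^kt_{kj}\Big|^2\le2,\qquad
\sum_kt_{kj}\le3+\sqrt{\pi/\delta}\le5/\sqrt\delta .
\end{equation}

Let $\gamma_1,\dots,\gamma_\nu$ have independent standard Gaussian real and
imaginary parts, and define
\[
y(t)={\rm Re}\sum_j\frac{\gamma_j}{m_j}e^{i\omega_jt},\qquad
\eta_k=c_ky^{(k)}(0)=\sum_jt_{kj}\,{\rm Re}(i^k\gamma_j).
\]
By (\ref{t}), $\one\cdot\eta$ has variance at most $2\nu$, and $\|\eta\|_1$ is
a function of the $2\nu$ real Gaussians with squared Lipschitz constant at
most $50\nu/\delta$. At least $\nu/2$ of the $\eta_k$ have variance at least
$1$, so $\E\|\eta\|_1\ge3\nu/8$.

An $L$-Lipschitz function of standard Gaussians falls $s$ or more below its
mean with probability at most $e^{-s^2/(2L^2)}$ \cite{Le}. Splitting according
to whether $\|\eta\|_1\le\nu/4$, we obtain
\begin{equation}\label{out}
\Pr\big(|\one\cdot\eta|>\delta\|\eta\|_1\big)
\le e^{-\delta\nu/6400}+2e^{-\delta^2\nu/64}\le3e^{-\delta^2\nu/6400}.
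\end{equation}
We may assume that the right side is less than $1$, since otherwise the
claimed bound is below $2$.

Let $F$ be the derivative at $t=0$ of $V(y(t),\dots,y^{(n-1)}(t))$. It is a
polynomial of degree at most $D$ in the Gaussians, and $\E F=0$ by
stationarity. Outside the event in (\ref{out}), $\eta$ is orthogonal to some
vector in ${\cal B}(\one,\delta)$. Then (\ref{ode}) holds at $t=0$ for some
$a\in{\cal B}(c,\delta)$, and so $F<0$ almost surely there. In particular $F$
is not identically zero.

Gaussian hypercontractivity \cite{Ja} gives $\|F\|_4\le3^{D/2}\|F\|_2$, and
hence $\|F\|_2\le3^D\|F\|_1$ by H\"older's inequality. Since
\[
\|F\|_1=2\,\E\max(F,0)\le2\|F\|_2\Pr(F>0)^{1/2},
\]
we have the standard estimate $\Pr(F>0)\ge9^{-D}/4$. Comparison with
(\ref{out}) yields
\[
\delta^2\nu/6400\le D\log9+\log12\le2D\log9,
\]
and therefore $D\ge\delta^2(n-1)/30000$.\qed

\end{document}
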